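\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Can one zoom in forever? Rigidity and stability of absolute abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hierarchical Feature Model (HFM) has been proposed as an absolutely abstract representation because it arises as a fixed point of renormalisation at constant coding cost. One of these transformations zooms into a subclass of the data and spends the bits it saves on a new, finer feature. We ask which representations can be refined in this way indefinitely. For a large number $n$ of features and a coding cost of $H$ bits, we prove that the answer changes at two sharp thresholds. Below $H=n/2$ the process is rigid: it comes to a halt unless it lands exactly on the HFM within $n-1$ steps. Above $H=\mu_* n$, where $\mu_*=0.6303\ldots$ is given by an explicit equation, every representation near the HFM can be refined forever, and every unending refinement converges to the HFM. In between, the HFM is a saddle, and we compute its fraction of unstable directions. Both thresholds lie in a window of width of order $1/n$ around the coupling at which the HFM obeys Zipf's law.
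\end{abstract}

\bigskip

A representation with limited resources can take in a finer detail only if it first makes room for it. Orientale Caputo, Seiffert, Frausin and Marsili~\cite{OSFM} formalise this as a renormalisation group (RG) transformation called \emph{zooming in}. One keeps only the objects that possess the coarsest feature, and then introduces a new finest feature, with a frequency chosen to restore the original coding cost. The fixed point is the Hierarchical Feature Model (HFM) of Xie and Marsili~\cite{XM}. This is one of the reasons given in~\cite{OSFM} for regarding the HFM as absolutely abstract.

The construction presupposes that there is room to be made. Yet a subclass of objects may be harder to describe than the class it belongs to, and then the budget is exceeded before any detail has been added. Even if the first step succeeds, the feature that it introduces moves up the hierarchy and affects what can be afforded $n$ steps later. So it is natural to ask: \emph{which representations can be zoomed into forever?}

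We find that the answer depends on the coding cost per feature. When this is below one half, essentially only the HFM can. The HFM is then singled out by survival, although it repels its neighbours. When the cost per feature exceeds $0.6303\ldots$, the HFM attracts every trajectory that does not halt. Both statements concern the full nonlinear transformation and arbitrary initial distributions, and neither threshold can be improved.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:frame} reduces the transformation to a recursion for one sequence of numbers. The results are presented in Section~\ref{sec:res}, and Section~\ref{sec:end} describes their limits. The longer proofs are in the Appendix.

\section{Literature review}
\label{sec:lit}

The HFM was introduced in~\cite{XM}, building on the principle of maximal relevance~\cite{MR}. That paper also identified its phase transition at $g_c=\ln 2$. The closest work to this one is~\cite{OSFM}, from which we take the zooming in transformation and the fact that it leaves the HFM invariant. Uniqueness of the fixed point is argued there from Perron--Frobenius theory, by analogy with the opposite transformation, zooming out, and with the frequency of the new feature treated as given. When that frequency is given, the iteration does converge (see Section~\ref{sec:frame}). We show that convergence does not carry over to zooming in at fixed coding cost. To our knowledge, neither the possibility of halting nor the eigenvalues of this transformation have been studied.

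Our rigidity theorem is related to characterisations of the exponential and geometric laws by invariance under conditioning. These include the Lau--Rao theorem~\cite{LR}, which concerns a linear convolution equation with a positive kernel, and results on the entropy of residual lifetimes~\cite{Eb} and on doubly truncated variables~\cite{SSM}. In our problem the equation is nonlinear, its linear part changes sign, and only windows of one length are constrained. As a result, the characterisation holds in one range of parameters and fails in another.

Finally, our recursion has a long memory, and its eigenvalues accumulate on a curve. This is the phenomenon known as the pseudo-continuous spectrum in equations with large delay~\cite{LWY}. We borrow that point of view, but prove directly what we need.

\section{The framework}
\label{sec:frame}

A representation is a distribution $p$ of $n\ge2$ binary features $\bs=(s_1,\ldots,s_n)$, ordered from coarse to fine. Its coding cost $H[p]$ is its entropy in bits.\footnote{Throughout, $\log$ is in base two and $H_2$ is the binary entropy. The Kullback--Leibler divergence $D$ is in nats.} The level of a state is $m_\bs=\max\{i:s_i=1\}$, with $m_\bzero=0$, and the HFM is
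\[
h_n(\bs)\propto e^{-g m_\bs}.
\]
Its cost decreases from $n$ to $0$ as $g$ goes from $0$ to $\infty$. We fix $H\in(0,n)$, and $h_n$ always denotes the HFM with $g>0$ and cost $H$.

To zoom into $p$, let $\tilde p$ be the law of $(s_2,\ldots,s_n)$ given $s_1=1$, and set
\begin{equation}
\label{eq:step}
p'(s_1,\ldots,s_{n-1},0)=(1-q)\,\tilde p(s_1,\ldots,s_{n-1}),\qquad
p'(s_1,\ldots,s_{n-1},1)=q\,2^{1-n}.
\end{equation}
The frequency $q\in[0,1]$ must preserve the cost:
\begin{equation}
\label{eq:cost}
H=H_2(q)+(1-q)H[\tilde p]+q(n-1).
\end{equation}
The right hand side is strictly concave in $q$. Hence, for $H<n-1$, a solution exists exactly when $H[\tilde p]\le H$, and it is unique. For $H\ge n-1$ there may be two solutions, and we take the smaller one. In all cases $q<1$. The process \emph{halts} if $p(s_1=1)=0$ or if Eq.~\eqref{eq:cost} has no solution. A \emph{trajectory} is a sequence $p_0,\ldots,p_T$ of representations of cost $H$, each obtained from the previous one in this way.

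Call $p$ \emph{graded} if $p(\bs)$ depends only on $m_\bs$. After a step the top level is uniformly populated, and uniformity on level $k\ge2$ is passed on to level $k-1$. Levels $0$ and $1$ contain one state each. Therefore \emph{every trajectory is graded from time $n-1$ onwards}.

On a graded trajectory, let $P_t(k)$ be the probability of level $k$ at time $t$, and put
\[
\sigma_t=2p_t(s_1=1)=1-P_t(0)+P_t(1),\qquad \lambda_t=\frac{\sigma_t}{1-q_t}.
\]
Eq.~\eqref{eq:step} gives $P_{t+1}(0)=2P_t(1)/\lambda_t$, $P_{t+1}(k-1)=P_t(k)/\lambda_t$ for $k\ge2$, and $P_{t+1}(n)=q_t$. So there is one sequence $b_0,\ldots,b_{T+n}\ge0$ such that
\begin{equation}
\label{eq:window}
P_t(k)=\frac{\nu_k b_{t+k}}{W_t},\qquad W_t=\sum_{k=0}^n\nu_kb_{t+k},\qquad W_{t+1}=\lambda_tW_t,
\end{equation}
where $\nu_0=2$ and $\nu_k=1$ for $k\ge1$. Zooming in slides a window along this sequence.

The HFM corresponds to $b_j=\xi^j$ with $\xi=2e^{-g}$. We write $\pi_k\propto\nu_k\xi^k$ for its level distribution, and $M$ and $V$ for the mean and variance of $\pi$. At the HFM, the $q$-derivative of the right hand side of Eq.~\eqref{eq:cost} is
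\[
\log\frac{(1-q)2^{-H[\tilde p]}}{q2^{1-n}}>0,
\]
because the numerator is a weighted geometric mean of the probabilities of states below level $n$, and the denominator is the probability of a state at level $n$. Hence the HFM uses the smaller solution and is a fixed point. By the implicit function theorem, the step is defined and smooth near it.

If $q\in(0,1/2)$ were held fixed in place of $H$, we would have $b_{t+n}=\frac{q}{1-q}\sum_{k<n}\nu_kb_{t+k}$. This recursion has positive coefficients, so it converges to an HFM by the Perron--Frobenius theorem. We now turn to the recursion at fixed cost.

\section{Zooming in repeatedly}
\label{sec:res}

\subsection{The recursion at fixed coding cost}

Set $x_j=b_j\xi^{-j}$ and $X_t=\sum_k\pi_kx_{t+k}$, so that $p_t(\bs)/h_n(\bs)=x_{t+m_\bs}/X_t$. For any $p$,
\[
D(p\|h_n)=g(\av{m}_p-M)+(H-H[p])\ln2 .
\]
Let $S$ be the shift, $Sx_t=x_{t+1}$. The condition $H[p_t]=H$ is then equivalent to
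\begin{equation}
\label{eq:main}
g\,\chi(S)x_t=E_t,
\end{equation}
where
\[
\chi(z)=\sum_{k=0}^n\pi_k(k-M)z^k,\qquad
E_t=X_tD(p_t\|h_n)=\sum_{k=0}^n\pi_kx_{t+k}\ln\frac{x_{t+k}}{X_t}.
\]
Since $\chi(1)=0$, we can write
\[
\chi(z)=(z-1)Q(z),\qquad Q(z)=\sum_{j=0}^{n-1}\gamma_jz^j,\qquad \gamma_j=\sum_{k>j}\pi_k(k-M)>0,
\]
and $Q(1)=V$.

Near $h_n$, the graded representations of cost $H$ form a manifold of dimension $n-1$. The term $E_t$ is of second order there, so the linearised dynamics is $\chi(S)y=0$, modulo the constant sequences, which only change the normalisation. Hence \emph{the eigenvalues of the RG on this manifold are the zeros of $Q$}. Convergence can fail even for small $n$.

\begin{proposition}
\label{prop}
For every $n\ge2$ and $g\ge g_c$, the HFM has an eigenvalue of modulus larger than one. For every even $n\ge4$ there is a cost at which two representations with disjoint supports are transformed into each other.
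\end{proposition}

\begin{proof}
For $\xi\le1$, the product of the moduli of the eigenvalues is
\[
\frac{\gamma_0}{\gamma_{n-1}}=\frac{2M}{\xi^n(n-M)}
=\frac{2\sum_{k=1}^n k\,\xi^{k-n}}{2n+\sum_{k=1}^n(n-k)\xi^k}\ge\frac{2(n+1)}{n+3}>1.
\]
For the second claim, take $b_j=r^j$ for even $j$ and $b_j=0$ for odd $j$. The windows alternate between a distribution $p_0$ on the even levels and a distribution $p_1$ on the odd levels. As $r\to0$, their masses outside the most likely state are asymptotic to $r^2/2$ and $r^2$, so $H[p_0]<H[p_1]$ for small $r$. At $r=2$ both are uniform on their supports and $H[p_0]>H[p_1]$. The costs therefore agree for some $r$. The common value is below $n-1$, because the odd levels contain fewer than $2^{n-1}$ states. So each step uses the unique solution of Eq.~\eqref{eq:cost}.
\end{proof}

\subsection{The two thresholds}

Costs proportional to $n$ are resolved by the scaling $g=g_c-a/n$, that is $\xi=e^{a/n}$. Then $H/n$ and $M/n$ both tend to
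\[
\mu(a)=\frac{\int_0^1ve^{av}dv}{\int_0^1e^{av}dv}=\frac12+\frac12\coth\frac a2-\frac1a ,
\]
which increases from $0$ to $1$, with $\mu(0)=1/2$. Define also
\[
\rho(a)=\frac{e^{-a}\mu(a)}{1-\mu(a)}=\frac{e^{-a}-1+a}{e^a-1-a}
=\frac{\int_0^1(1-v)e^{-av}dv}{\int_0^1(1-v)e^{av}dv}.
\]
This is strictly decreasing, with $\rho(0)=1$. Let $a_*$ be the solution of $\rho(a_*)=1/3$, which is the positive root of $e^a-3e^{-a}=4a-2$. Numerically,
\[
a_*=1.632\ldots,\qquad \mu_*=\mu(a_*)=0.6303\ldots
\]

\begin{theorem}
\label{thm:global}
For every $\eps>0$ there are $C,c>0$ such that the following holds for all large $n$, every trajectory $p_0,\ldots,p_T$ of cost $H$, and every time $t$ at which $p_t$ is graded (in particular, for $n-1\le t\le T$).
\begin{enumerate}
\item[(i)] If $\eps\le H\le(\frac12-\eps)n$, then
\[
D(p_t\|h_n)\le n^Ce^{-c(T-t)/n}.
\]
Hence the HFM is the only graded representation of cost $H$ that can be zoomed into forever, and every infinite trajectory has $p_t=h_n$ for all $t\ge n-1$.
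\item[(ii)] If $(\mu_*+\eps)n\le H\le n-\eps$, then
\[
D(p_t\|h_n)\le n^Ce^{-ct/n}.
\]
Hence every infinite trajectory converges to $h_n$. Moreover, every representation of cost $H$ in some neighbourhood of $h_n$ has an infinite trajectory.
\end{enumerate}
\end{theorem}

The next theorem shows that both thresholds are sharp. We call $p$ a \emph{$\beta$-perturbation} of the HFM if it is graded, has cost $H$, and satisfies $|p(\bs)/h_n(\bs)-1|\le\beta$ for all $\bs$.

\begin{theorem}
\label{thm:sharp}
Let $n\to\infty$ with $H/n\to\mu(a)$, where $a\in\mathbb R$.
\begin{enumerate}
\item[(i)] If $0<a<a_*$, the fraction of eigenvalues outside the unit circle tends to
\[
\frac1\pi\arccos\frac{\rho(a)^{-2}-5}{4}\in(0,1),
\]
and the fraction strictly inside tends to its complement. For large $n$ there are infinite graded trajectories that never equal $h_n$.
\item[(ii)] If $a<a_*$, then for every $\beta>0$ there is $\tau$ such that, for large $n$, some $\beta$-perturbation halts within $\tau n$ steps.
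\item[(iii)] If $a>a_*$, there is $\beta>0$ such that, for large $n$, no $\beta$-perturbation ever halts.
\end{enumerate}
\end{theorem}

The mechanism behind both theorems appears after taking one difference of Eq.~\eqref{eq:main}. Away from $z=1$, the eigenvalue equation becomes
\begin{equation}
\label{eq:curve}
z^{n+1}\simeq-\rho(a)(2-z).
\end{equation}
A ripple of frequency $\theta$ in the level distribution is thus amplified by $\rho(a)|2-e^{i\theta}|$ each time it travels through the hierarchy. This factor ranges from $\rho$ to $3\rho$, which gives the thresholds $\rho=1$ and $\rho=1/3$. The same difference makes the nonlinear term smaller than the linear ones by a factor of order $\ln n/n$, \emph{however far the trajectory is from the HFM}. This is why the conclusions are global. The cases where $H$ or $n-H$ is much smaller than $n$ need separate contraction arguments.

\subsection{Significance of the results}

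\paragraph*{Zipf's law separates repulsion from attraction}
For large $n$, every fixed $g>g_c$ falls under Theorem~\ref{thm:global}(i), and every fixed $g\in(0,g_c)$ under Theorem~\ref{thm:global}(ii). The nontrivial fixed points of zooming out found in~\cite{OSFM} all have $g>g_c$. The attractors of zooming in therefore lie on the opposite side of the Zipf point $g_c$.

\paragraph*{An operational meaning for the distance from the HFM}
Ref.~\cite{OSFM} proposes the divergence from the fixed point as a measure of abstraction. In the rigid phase, this divergence limits the number of possible refinements. A graded representation at divergence $D\le 1$ from the HFM halts after $O(n\ln n+n\ln(1/D))$ steps.

\paragraph*{The role of the featureless state}
The number of states doubles from each level to the next, except between levels $0$ and $1$. This exception is the weight $\nu_0=2$ in Eq.~\eqref{eq:window}, and it produces the factor $2-z$ in Eq.~\eqref{eq:curve}. With $\nu_0=1$ that factor would be absent. So a single state out of $2^n$, with probability of order $1/n$, opens the whole gap between $1/2$ and $\mu_*$.

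\section{Discussion}
\label{sec:end}

Repeated zooming in does single out the HFM, but for different reasons in different regimes. At high coding cost, trajectories that survive forget their initial condition, as one expects of an RG flow. At low cost, deviations grow until the budget can no longer be met, and only the HFM is left.

These results concern the transformation defined in~\cite{OSFM}, and we make no claim about trained networks. Apart from Proposition~\ref{prop}, they are asymptotic in $n$. We do not describe costs within $o(n)$ of a threshold, and we do not classify the infinite trajectories of the saddle phase. It would be interesting to know whether that phase contains attractors other than fixed points.

\appendix

\section{Details of analytical calculations}

The positive constants $C,c$ may change from line to line, and do not depend on $n$ or on the trajectory. We write $A\asymp B$ for $cB\le A\le CB$. Throughout, $n$ is large. By restarting the trajectory, it suffices to prove the bounds of Theorem~\ref{thm:global} for graded trajectories, and the first of them for $t=0$.

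\subsection{Elementary relations}

Let $\eta(v)=(1+v)\log(1+v)-v\log v$. This concave function equals $(1+v)H_2(\frac v{1+v})$. It is also the largest entropy of a non-negative integer variable with mean $v$. A graded representation has cost $H=H[m]+\av{(m-1)^+}$, so
\begin{equation}
\label{eq:mean}
\av m-1\le H\le\av m+H[m]\le\av m+\log(n+1).
\end{equation}
The cost of $h_n$ tends to zero as $g\to\infty$, uniformly in $n$. So $H\ge\eps$ implies $g\le C$, and $D(p_t\|h_n)=g(\av m_t-M)\le Cn$. The bounds of Theorem~\ref{thm:global} are therefore automatic for times of order $n\ln n$.

Let $\delta_t=H-H[\tilde p_t]$ be the number of bits freed by conditioning. Eq.~\eqref{eq:cost} reads
\begin{equation}
\label{eq:spend}
\delta_t=\eta(v_t)+(n-1-H)v_t,\qquad v_t=\frac{q_t}{1-q_t}.
\end{equation}
The event $s_1=1$ consists of level $1$ and half of each higher level. With $\phi(P)=-P\log P$, the sum of $\phi(p_t(\bs))$ over this event is $\frac12[H+\phi(P_t(1))-\phi(P_t(0))]$. Normalising gives
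\begin{equation}
\label{eq:save}
\delta_t=1-\log\sigma_t-\frac{H\,[P_t(0)-P_t(1)]-\phi(P_t(0))+\phi(P_t(1))}{\sigma_t}.
\end{equation}

\subsection{The linear recursion}
\label{app:lin}

In Sections~\ref{app:lin}--\ref{app:sharp}, $H/n$ stays in a compact subset of $(0,1)$. Write $\xi=e^{a/n}$. The ratio $M/n$ is increasing in $a$ and tends to $\mu(a)$ locally uniformly. By Eq.~\eqref{eq:mean}, $a$ is bounded and $H/n=\mu(a)+o(1)$. Hence
\[
g\asymp1,\qquad \pi_k\asymp\frac1n,\qquad M\asymp n-M\asymp n,\qquad V\asymp n^2,\qquad c\le\gamma_j\le Cn.
\]
The lower bound on $\gamma_j$ holds because this sequence first increases and then decreases.

Let $R(z)=(z-1)\chi(z)=\sum_{k=0}^{n+1}R_kz^k$. With $\pi_{-1}=\pi_{n+1}=0$, its coefficients are $R_k=\pi_{k-1}(k-1-M)-\pi_k(k-M)$. Writing $\rho=\rho(a)$, we get
\begin{equation}
\label{eq:coef}
R_{n+1}\asymp1,\qquad \frac{R_0}{R_{n+1}}=2\rho+o(1),\qquad \frac{R_1}{R_{n+1}}=-\rho+o(1),\qquad |R_k|\le\frac Cn\quad(2\le k\le n).
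\end{equation}
Also $|R_{k+1}-R_k|\le C/n^2$ for $2\le k<n$. Summation by parts therefore bounds $|\sum_{k=2}^nR_kz^k|$ by $C(1+|z|^{n+1})/(n|z-1|)$. So, when $n|z-1|\to\infty$,
\begin{equation}
\label{eq:far}
R(z)/R_{n+1}=z^{n+1}+\rho(2-z)+o(1)(1+|z|^{n+1}).
\end{equation}
When instead $n(z-1)\to\zeta$ and $a$ converges, Riemann sums give
\begin{equation}
\label{eq:near}
\frac{Q(z)}{n^2}\to F_a(\zeta)=\frac{\int_0^1(v-\mu(a))e^{(a+\zeta)v}dv}{\zeta\int_0^1e^{av}dv}.
\end{equation}
By the maximum principle this includes $\zeta=0$, where $F_a(0)=\mu'(a)>0$.

\begin{lemma}
\label{lem:zeros}
If $a>0$, all zeros of $F_a$ have negative real part. If $a<0$, they all have positive real part.
\end{lemma}

\begin{proof}
Let $a>0$, and suppose that $F_a(\zeta)=0$ with $\operatorname{Re}\zeta\ge0$. Put $w=a+\zeta=\alpha+i\omega$, so that $\alpha\ge a$, $w\ne a$ and $\mu(w)=\mu(a)$. Since $\mu$ is injective on the real line, $\omega\ne0$. With $G=2(\cosh\alpha-\cos\omega)$,
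\[
\mu(w)=\frac12+\frac{\sinh\alpha-i\sin\omega}{G}-\frac{\alpha-i\omega}{\alpha^2+\omega^2}.
\]
This is real, so $G=(\alpha^2+\omega^2)\sin\omega/\omega$. That is impossible for $0<|\omega|<\pi$, where $G>\alpha^2+2(1-\cos\omega)>\alpha^2+\omega\sin\omega$. It is also impossible for $\pi\le|\omega|\le2\pi$, where $\sin\omega/\omega\le0$. Hence $|\omega|>2\pi$. Using $G\le2(\cosh\alpha+1)$,
\[
\mu(a)-\mu(\alpha)\ge\frac12\tanh\frac\alpha2-\frac{\alpha}{\alpha^2+4\pi^2}-\frac12\coth\frac\alpha2+\frac1\alpha
=\frac1{\alpha+\alpha^3/(4\pi^2)}-\frac1{\sinh\alpha}.
\]
This is positive because $\sinh\alpha>\alpha+\alpha^3/6$, contradicting $\alpha\ge a$. The case $a<0$ follows from $\mu(-w)=1-\mu(w)$.
\end{proof}

We speak of the \emph{repelling case} when $a$ lies in a compact subset of $(-\infty,0)$, and of the \emph{attracting case} when it lies in a compact subset of $(a_*,\infty)$. For a real sequence $y$, let $d_t(y)$ be the standard deviation of $k\mapsto y_{t+k}$ under $\pi$.

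\begin{lemma}
\label{lem:lin}
Let $\chi(S)y=0$ on $\mathbb Z$, and let $t\ge0$. Then $d_t(y)\le Ce^{-ct/n}d_0(y)$ in the attracting case, and $d_0(y)\le Ce^{-ct/n}d_t(y)$ in the repelling case.
\end{lemma}

\begin{proof}
We claim that, for some $c>0$ and all large $n$,
\begin{equation}
\label{eq:lower}
|Q(z)|\,(|z-1|+1/n)^2\ge c
\end{equation}
holds for $|z|\ge r=e^{-c/n}$ in the attracting case, and for $|z|\le r=e^{c/n}$ in the repelling case. Otherwise the left side tends to zero along a sequence on which $n\to\infty$, $a$ converges, and respectively $|z|^n\ge1-o(1)$ or $|z|^n\le1+o(1)$. If $n(z-1)$ has a finite limit point, this contradicts Eq.~\eqref{eq:near} and Lemma~\ref{lem:zeros}. If not, Eq.~\eqref{eq:far} applies. It bounds $|R(z)|/R_{n+1}$ from below by $(1-3\rho-o(1))|z|^{n+1}$ in the first case, and by $\rho-1-o(1)$ in the second. This is again a contradiction, which proves the claim. In particular $|R|$ is bounded away from zero on $|z|=r$.

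The sequence $Q(S)y$ is constant. After subtracting a constant from $y$, we may assume that $Q(S)y=0$. The mean $\bar y_t=\sum_k\pi_ky_{t+k}$ then satisfies $|\bar y_t|=V^{-1}|\sum_j\gamma_j(y_{t+j}-\bar y_t)|\le Cd_t(y)$. Therefore
\[
n\,d_t(y)^2\asymp\sum_{k=0}^ny_{t+k}^2 .
\]

Let $f_t=y_t\mathbf 1_{t\ge0}$ in the attracting case, and $f_t=y_t\mathbf 1_{t\le n}$ in the repelling case. The sequence $y$ is a combination of terms $t^jz^t$ with $Q(z)=0$, so Eq.~\eqref{eq:lower} shows that $r^{-t}f_t$ is square summable. The sequence $R(S)f$ vanishes for $|t|>n+1$, and its non-zero terms involve only $y_0,\ldots,y_n$. Parseval's identity on $|z|=r$, followed by Young's inequality with $\sum_k|R_k|\le C$, gives
\[
\sum_tr^{-2t}f_t^2\le C\sum_tr^{-2t}|R(S)f_t|^2\le C\sum_{k=0}^ny_k^2 .
\]
Thus $d_t(y)\le Cr^td_0(y)$, for $t\ge0$ in the attracting case and for $t\le0$ in the repelling case. A shift of time in the latter completes the proof.
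\end{proof}

\subsection{Control of the nonlinear term}

Jensen's inequality and the bound $x_{t+k}\le CnX_t$ give
\begin{equation}
\label{eq:Ed}
0\le E_t\le X_t\ln\left(1+d_t(x)^2/X_t^2\right)\le d_t(x)\le C\sqrt n\,X_t .
\end{equation}
By Eq.~\eqref{eq:mean}, $\av m_t/n$ stays away from $0$ and $1$, so
\begin{equation}
\label{eq:ends}
P_t(0)\le1-c,\qquad P_t(n)\le1-c.
\end{equation}

\begin{lemma}
\label{lem:shadow}
Fix an integer $\tau\ge1$ and consider a graded trajectory with $T\le\tau n$. Let $y$ solve $\chi(S)y=0$ with $y_k=x_k-E_0(k-M)/(gV)$ for $0\le k\le n$. Then, for $0\le t\le T$,
\[
\Big(\sum_k\pi_k(x_{t+k}-y_{t+k})^2\Big)^{1/2}\le C_\tau\frac{\ln n}{n}\,d_0(x).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:main}, the prescribed values satisfy $\chi(S)y_0=0$, so $y$ exists.

Let $\Phi(x,X)=x\ln(x/X)-x+X\ge0$. The sum $\sum_k\pi_k\Phi(x_{t+k},X)$ is minimal at $X=X_t$, where it equals $E_t$. Use the minimiser at time $t$ as a trial value at time $t+1$, and conversely. This gives
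\[
|E_{t+1}-E_t|\le\max_{X\in\{X_t,X_{t+1}\}}\sum_{k=0}^{n+1}|\pi_k-\pi_{k-1}|\,\Phi(x_{t+k},X).
\]
The weights are $O(1/n)$ for $k=0,1,n+1$, and $O(1/n^2)$ otherwise. Both $(1-P_t(0))X_t$ and $(1-P_{t+1}(n))X_{t+1}$ are comparable to $\frac1n\sum_{k=1}^nx_{t+k}$, so $X_t\asymp X_{t+1}$ by Eq.~\eqref{eq:ends}. Hence $x\le CnX$ in every term, and
\[
\Phi(x,X)\le|x-X|\max\{1,\ln(x/X)\}\le C\ln n\,|x-X|.
\]

Put $u=x-X_0$ and $\mathcal A_t(u)=|u_t|+|u_{t+1}|+\frac1n\sum_{k=0}^n|u_{t+k}|$. For both values of $X$ we have $|X-X_0|\le\frac Cn\sum_{k=0}^{n+1}|u_{t+k}|$. Taking a difference of Eq.~\eqref{eq:main}, we obtain
\begin{equation}
\label{eq:small}
|R(S)x_t|\le C\frac{\ln n}{n}\left(\mathcal A_t(u)+|u_{t+n+1}|\right).
\end{equation}
Since $R(S)u=R(S)x$, Eq.~\eqref{eq:coef} yields
\begin{equation}
\label{eq:sup}
|u_{t+n+1}|\le(3\rho+o(1))\max\{|u_t|,|u_{t+1}|\}+\frac Cn\sum_{k=0}^n|u_{t+k}|.
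\end{equation}
So far we have not used the restriction $T\le\tau n$.

We also have $R(S)(x-y)=R(S)x$. By Eqs.~\eqref{eq:coef}, \eqref{eq:small} and~\eqref{eq:sup}, the sequence $f=|x-y|+\frac{\ln n}n|u|$ satisfies $f_{t+n+1}\le C\mathcal A_t(f)$. Let $U_t=\sum_{j=0}^{t+n}f_j^2$. Squaring and summing gives, for $t\le t'\le t+n$,
\[
U_{t'}\le CU_t+\frac Cn\sum_{i=t}^{t'-1}U_i .
\]
By the discrete Gronwall inequality $U_{t'}\le CU_t$, and so $U_T\le C^\tau U_0$. Finally, $E_0\le d_0(x)$ implies $U_0\le C(\ln n)^2d_0(x)^2/n$. Since $\pi_k\le C/n$, the lemma follows.
\end{proof}

\subsection{Theorem~\ref{thm:global} for costs proportional to $n$}
\label{app:bulk}

Choose $\tau$ so that $Ce^{-c\tau}\le1/4$ in Lemma~\ref{lem:lin}, and apply Lemma~\ref{lem:shadow} to successive blocks of $\tau n$ steps. For large $n$, the quantity $d_t(x)$ is at least halved across each block in the attracting case, and at least doubled in the repelling case. An incomplete block costs a constant factor. Hence, respectively,
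\begin{equation}
\label{eq:decay}
d_t(x)\le Ce^{-ct/n}d_0(x),\qquad\qquad d_0(x)\le Ce^{-cT/n}d_T(x).
\end{equation}

It remains to control the normalisation. Take $X_0=1$, and let $L_t=Q(S)x_t$. The bounds on $\gamma_j$ and Eq.~\eqref{eq:ends} give $cnX_t\le L_t\le Cn^2X_t$. Also
\[
L_{t+1}-L_t=\chi(S)x_t=X_t(\av m_t-M)\ge0,
\]
so $X_t\ge c/n$. For an upper bound, fix $\kappa>0$ and define primed quantities from the same sequence $b$, using $\xi'=e^{(a+\kappa)/n}$ in place of $\xi$. For large $n$ we have $M'\ge H+1\ge\av m_t$. So $L'_t$ is non-increasing, and $X'_t\le CnX'_0$. Since $X'_t\asymp e^{-\kappa t/n}X_t$, we get $X_t\le Cne^{\kappa t/n}$.

Let $\kappa$ be half the rate in Eq.~\eqref{eq:decay}. By Eq.~\eqref{eq:Ed}, the attracting case gives $D(p_t\|h_n)\le d_t(x)/X_t\le Cn^{3/2}e^{-2\kappa t/n}$. The repelling case gives $D(p_0\|h_n)\le d_0(x)\le Cn^{3/2}e^{-\kappa T/n}$. These are the required bounds.

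\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\paragraph*{Part (i)}
The Erd\H os--Tur\'an theorem~\cite{ET} states that, for a polynomial $\sum_{k=0}^dR_kz^k$ with $R_0R_d\ne0$, the number of zeros in a sector of angle $\psi$ differs from $\psi d/2\pi$ by at most
\[
16\Big(d\,\ln\frac{\sum_k|R_k|}{\sqrt{|R_0R_d|}}\Big)^{1/2}.
\]
By Eq.~\eqref{eq:coef}, the arguments of the eigenvalues are therefore asymptotically uniform. Consider eigenvalues whose argument $\theta\in(-\pi,\pi]$ stays away from $0$. Eq.~\eqref{eq:far} gives $|z|^n\le C$ if $|z|\ge1$, and $|z|^{n+1}\ge c$ if $|z|\le1$. So $|z|\to1$, and the same equation gives
\begin{equation}
\label{eq:mod}
|z|^n=\rho\sqrt{5-4\cos\theta}+o(1)
\end{equation}
uniformly. The limiting fractions follow.

Since $Q(0)\ne0$, the step is a local diffeomorphism of the manifold of graded representations of cost $H$. By the stable manifold theorem~\cite{Shub}, a fixed point with $k$ eigenvalues of modulus less than one lies on a $k$-dimensional local invariant manifold on which all orbits converge to it. Here $k\ge1$. Any other point of this manifold has an infinite trajectory, which never reaches $h_n$ because the step is locally injective.

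\paragraph*{Part (ii)}
Since $3\rho>1$, equidistribution and Eq.~\eqref{eq:mod} provide an eigenvalue $z$ near $-1$ with $1+c\le|z|^n\le C$. Let $u_j=\beta'\operatorname{Re}(\varphi z^j)$, where $\beta'>0$ is a small constant and $\varphi\in\{1,i\}$. Start from
\[
x_k=1+u_k+\vartheta(k-M),\qquad 0\le k\le n.
\]
By Eq.~\eqref{eq:main}, the cost is $H$ exactly when $gV\vartheta=E_0$. For $0\le\vartheta\le1/(gV)$ we have $0\le E_0\le d_0(x)\le1$, so this interval contains a solution. For small $\beta'$ and large $n$, it defines a $\beta$-perturbation. The sequence $y$ of Lemma~\ref{lem:shadow} is then $1+u$.

Suppose that the trajectory reaches $t=\tau n$. Since $x\ge0$, Lemma~\ref{lem:shadow} bounds the negative part of $u$ by
\[
\sum_k\pi_k(u_{t+k})^-\le1+o(1).
\]
Put $A=\beta'|z|^t$. One of the two choices of $\varphi$ gives $\sum_k\pi_ku_{t+k}^2\ge A^2/2$, and we make that choice. As $|u_{t+k}|\le CA$, it follows that $\sum_k\pi_k|u_{t+k}|\ge cA$. Summing a geometric series gives $\sum_k\pi_ku_{t+k}=O(A/n)$. So the mean negative part is at least $cA$. Since $A\ge\beta'(1+c)^\tau$, this is a contradiction for large $\tau$.

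\paragraph*{Part (iii)}
Consider any trajectory $p_0,\ldots,p_T$ that starts from a $\beta$-perturbation, with $X_0=1$. By Eq.~\eqref{eq:decay}, $d_t(x)\le C\beta e^{-ct/n}$. We have $|L_t/V-X_t|\le Cd_t(x)$, and
\[
0\le\frac{L_t-L_0}{V}=\frac1{gV}\sum_{i<t}E_i\le\frac{C\beta}n .
\]
So $|X_t-1|\le C\beta$, and the last term of Eq.~\eqref{eq:sup}, where $u=x-1$, is at most $C\beta$. Since $3\rho<1$, induction gives $|x_j-1|\le C\beta$ for all $j\le T+n$, with $C$ independent of $T$. Hence $P_T(k)=\pi_k(1+O(\beta))$.

By Eq.~\eqref{eq:save}, $\delta_T$ differs by $O(\beta)+o(1)$ from its value at the HFM. By Eq.~\eqref{eq:spend}, that value is at least $(n-1-H)\pi_n\ge c$. For small $\beta$ we get $\delta_T>0$, so a further step is always possible. \qed

\subsection{Theorem~\ref{thm:global}(i) for small costs}
\label{app:low}

Assume that $H\ge\eps$ and that $N=n/H$ exceeds a large constant depending on $\eps$. Here and in Section~\ref{app:high}, $C$ and $c$ depend only on $\eps$. The symbol $\Delta$ denotes the difference between a quantity and its value at the HFM. The HFM is itself an infinite trajectory, so it obeys all the a priori bounds below.

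\paragraph*{Decay along the window}
Let $\ell=\lceil5(H+1)\rceil\le n/2$ and $B_t=\sum_{k<\ell}b_{t+k}$. By Eq.~\eqref{eq:mean} and Markov's inequality, $p_t(m\ge\ell)\le1/5$. Hence $q_t\le1/5$, $W_t\le\frac52B_t$ and $B_{t+\ell}\le W_t/5$. Also $B_{t+k}\le W_t$ for $k\le\ell$. So $W_{t+\ell}\le W_t/2$, and $W_{t+k}\le\frac52W_t$ for $k\le\ell$. For $t\le T-n-1$, Eq.~\eqref{eq:window} then gives
\begin{equation}
\label{eq:future}
q_t=\frac12P_{t+n+1}(0)\prod_{i=t+1}^{t+n}\lambda_i\le Ce^{-cN}P_{t+n+1}(0).
\end{equation}

\paragraph*{A backward recursion}
If a distribution has entropy $H'$ and gives odds $w$ to the state $\bzero$, its entropy conditional on $\bs\ne\bzero$ is $(1+w)H'-\eta(w)$. Let
\[
w_t=\frac{P_t(0)}{1-P_t(0)},\qquad J(w)=Hw-\eta(w),\qquad j_t=J(w_t).
\]
The function $J$ is convex, with $J(0)=0$ and $J'(w)=H+\log\frac w{1+w}$. The conditional entropy of $p_t$ is $H+j_t$, so $j_t\le n$.

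Let $\hat p_t$ be the law of a fair bit followed by an independent sample of $\tilde p_t$. It has entropy $H+1-\delta_t$, and it gives $\bzero$ the probability $P_{t+1}(0)/(2(1-q_t))\le 1/2$. Because $p_t$ is graded, $\hat p_t$ is proportional to $p_t$ away from $\bzero$. Equating their conditional entropies gives
\begin{equation}
\label{eq:back}
j_t=J(\hat w)+(1-\delta_t)(1+\hat w),\qquad \hat w=\frac{w_{t+1}}{2(1-q_t)+(1-2q_t)w_{t+1}}\le1 .
\end{equation}

\paragraph*{A priori bounds}
We have $\delta_t\ge0$ and $\hat w\le\frac58w_{t+1}$. Convexity gives $j_t^+\le2+\frac58j_{t+1}^+$, so $j_t\le7$ for $t\le T-n$. Since $\eta(w)\le\eps w/2+C$, this implies $w_t\le C/H$. Eqs.~\eqref{eq:future} and~\eqref{eq:spend} then give, after decreasing $c$,
\begin{equation}
\label{eq:tiny}
nq_t+\delta_t\le Ce^{-cN}\qquad(t\le T-2n-1).
\end{equation}
Given its conditional entropy, $\hat p_t$ has entropy at most $\log(1+2^{H+j_t})$. For the same $t$, therefore, $j_t\ge\log(2^{1-\delta_t}-2^{-\eps})\ge c_0>0$.

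On the interval where $c_0\le J(w)\le7$, we have $w\asymp1/H$, and $J(w)/w\le J'(w)\le H$ gives $J'(w)\asymp H$. So $w$ is a function of $j=J(w)$ there, with $|dw/dj|\le C/H$ and $|d\ln w/dj|\le C$.

\paragraph*{Contraction}
Read Eq.~\eqref{eq:back} as $j_t=\Psi(j_{t+1},q_t,\delta_t)$. Writing $w=w_{t+1}$, the derivative of its right side with respect to $\hat w$ is
\[
J'(\hat w)+1-\delta=J'(w)-\log(1-q)-\delta .
\]
Also $0\le\partial\hat w/\partial w\le1/(2(1-q))$ and $|\partial\hat w/\partial q|\le C/H$. On the box $[c_0,7]\times[0,Ce^{-cN}]^2$ we thus have $|\partial_j\Psi|\le2/3$, and the other two derivatives are bounded. For $t\le T-2n-2$,
\begin{equation}
\label{eq:dj}
|\Delta j_t|\le\tfrac23|\Delta j_{t+1}|+C(|\Delta q_t|+|\Delta\delta_t|).
\end{equation}

Next, Eq.~\eqref{eq:window} gives $\lambda_t=(1-P_t(0))/(1-q_t-\frac12P_{t+1}(0))$, and the denominator is at least $3/10$. Hence
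\begin{equation}
\label{eq:dl}
|\Delta\ln\lambda_t|\le\frac CH(|\Delta j_t|+|\Delta j_{t+1}|)+C|\Delta q_t|.
\end{equation}
For $t\le T-3n-2$, the identity in Eq.~\eqref{eq:future} now shows that $q_t>0$ and that
\begin{equation}
\label{eq:dq}
|\Delta\ln q_t|\le C\max_{t<i\le t+n+1}\left(N|\Delta j_i|+n|\Delta q_i|\right).
\end{equation}
In particular $e_t=|\Delta j_t|+N^{-2}|\Delta\ln q_t|$ is at most $C$. Differentiating Eq.~\eqref{eq:spend} with respect to $\ln q$ and using Eq.~\eqref{eq:tiny}, we also get
\[
n|\Delta q_t|+|\Delta\delta_t|\le Ce^{-cN}|\Delta\ln q_t|.
\]

Let $t\le T-4n-3$ and $\bar e=\max_{t<i\le t+n+1}e_i$. Eq.~\eqref{eq:dq} gives $|\Delta\ln q_t|\le CN\bar e$. Then Eq.~\eqref{eq:dj} gives
\[
e_t\le\left(\tfrac23+CNe^{-cN}+C/N\right)\bar e\le\tfrac34\bar e .
\]
Iterating, $e_t\le Ce^{-c(T-t)/n}$ for $t\le T-3n-2$. Finally, $P_0(k)=\frac12\nu_kP_k(0)\prod_{i<k}\lambda_i$. For $T\ge4n+2$, Eq.~\eqref{eq:dl} therefore yields
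\[
D(p_0\|h_n)\le\max_k|\Delta\ln P_0(k)|\le CNe^{-cT/n}.
\]
Since $N\le n/\eps$, this is the required bound.

\subsection{Theorem~\ref{thm:global}(ii) for nearly maximal costs}
\label{app:high}

Assume that $K=n-H\ge\eps$ and that $N=n/K$ exceeds a large constant depending on $\eps$.

\paragraph*{Growth along the window}
By Eq.~\eqref{eq:mean}, $\av{n-m}\le K+\eta(\av{n-m})$, so $\av{n-m}\le CK$. By Markov's inequality there is an integer $1\le\ell\le CK\le n/2$ with $p_t(m\le n-\ell)\le1/5$ for all $t$. This time let $B_t=\sum_{k=n-\ell+1}^nb_{t+k}$. Then $W_t\le\frac54B_t$, $B_{t-\ell}\le W_t/5$, and $B_{t-k}\le W_t$ for $k\le\ell$. So $W_{t-\ell}\le W_t/4$, and $W_{t-k}\le\frac54W_t$ for $k\le\ell$. For $t\ge n+1$, Eq.~\eqref{eq:window} gives
\begin{equation}
\label{eq:past}
P_t(k)=\nu_k\,q_{t+k-n-1}\prod_{i=t+k-n}^{t-1}\lambda_i^{-1}.
\end{equation}
In particular, $\bar P_t=\max\{P_t(0),P_t(1)\}$ satisfies $\bar P_t\le Ce^{-cN}\max\{q_{t-n-1},q_{t-n}\}$.

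\paragraph*{A priori bounds}
Since $\bar P_t$ is small, Eq.~\eqref{eq:save} gives $|\delta_t-1|\le C(n\bar P_t+\bar P_t^{1/2})$. If $K\le2$ then $Kq_t\le2$, and otherwise Eq.~\eqref{eq:spend} gives $Kq_t\le2\delta_t$. In either case
\[
Kq_t\le C+CNe^{-cN}\max\{Kq_{t-n-1},Kq_{t-n}\}.
\]
The coefficient is at most $1/2$, and $Kq_t\le n$ always. So $Kq_t\le C$ after $O(n\ln n)$ steps. Hence there is $t_0\le Cn\ln n$ such that
\begin{equation}
\label{eq:tiny2}
n\bar P_t+|\delta_t-1|\le Ce^{-cN}\qquad(t\ge t_0).
\end{equation}

\paragraph*{Contraction}
Eq.~\eqref{eq:spend} reads $\delta=I(v)$, where $I(v)=\eta(v)+(K-1)v$ is concave, $I(0)=0$ and $I(1)=K+1$. For $\frac12\le\delta\le1+\frac\eps2$, the smaller solution lies in $(0,1)$. It satisfies $I'(v)\ge I(1)-\delta\ge K/2$. It also satisfies $v\ge c/K$, because $\eta(v)+Kv\ge1/2$. For $t\ge t_0$, therefore,
\[
K|\Delta v_t|+|\Delta\ln q_t|\le C|\Delta\delta_t|.
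\]
Since $\lambda_t=\sigma_t(1+v_t)$, Eq.~\eqref{eq:past} gives, for $t\ge t_0+n+1$,
\[
e_t:=\max_k|\Delta\ln P_t(k)|\le C\max_{t-n-1\le i<t}\left(N|\Delta\delta_i|+n|\Delta\sigma_i|\right)\le CN .
\]
Differentiate $\sigma$ and Eq.~\eqref{eq:save} with respect to $\ln P(0)$ and $\ln P(1)$, in the region $n\bar P\le Ce^{-cN}$ given by Eq.~\eqref{eq:tiny2}. This yields $|\Delta\delta_i|+n|\Delta\sigma_i|\le Ce^{-cN}e_i$. So, for $t\ge t_0+2n+2$,
\[
e_t\le CNe^{-cN}\max_{t-n-1\le i<t}e_i\le\tfrac12\max_{t-n-1\le i<t}e_i .
\]
Hence $D(p_t\|h_n)\le e_t\le n^Ce^{-ct/n}$.

\subsection{End of the proof of Theorem~\ref{thm:global}}

Sections~\ref{app:low} and~\ref{app:high} cover $H\le n/N_0$ and $n-H\le n/N_0$, for some $N_0$ depending on $\eps$. Section~\ref{app:bulk} covers the remaining costs. Letting $T\to\infty$ in (i) gives the rigidity statement.

For the last claim of (ii), let $\mathcal U$ be a neighbourhood of $h_n$, among all representations of cost $H$, on which the step is defined and continuous. By the bound in (ii) and Pinsker's inequality, there is $t_1\ge n$ such that every trajectory lies in $\mathcal U$ at all times $t\ge t_1$ that it reaches. By continuity, every $p_0$ close enough to $h_n$ survives $t_1$ steps. From then on it is in $\mathcal U$, so a further step is always possible. \qed

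\end{document}
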